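\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}

\title{A T-test for Comparing Individualized Treatment Regimes\\ Without Complete Cases or a Correct Imputation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu et al.\ gave a t-test for the difference in value between two individualized treatment regimes. Their limit theorem concerns complete data, and its extension to missing data depends on the imputation model. We prove a version for covariates that are missing independently given the fully observed variables, each with probability at most $q<1/2$. The imputation may be wrong, the covariates may far outnumber the $m$ test subjects, and no record need be complete. For regimes given by decision trees of rank $r$, the cost in worst-case standard error is a factor $(1-2q)^{-r}$, and the base of this exponential is optimal. More generally, for every $q\in(0,1)$ and $r\ge1$, the minimax error for the value difference is, within a factor of order $\log^2m$,
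\[
\min_{0\le a\le\omega,\ a<1}\Big(\frac{1+a}{1-a}\Big)^r m^{-a/(2\omega)},\qquad \omega=\frac q{1-q}.
\]
\end{abstract}

\section{Introduction}

A treatment that helps one patient may do little for another. An individualized treatment regime (ITR) uses a patient's covariates to choose the treatment, and its value is the mean outcome that would result if everyone followed it \cite{qian}. Before one regime replaces another, it is natural to test whether their values differ.

Lu et al.\ \cite{lu} estimate the two values on a test set by inverse propensity weighting. Their Proposition 2 states that the estimated difference is asymptotically normal, with a variance that accounts for the fitted propensity score. When covariates are missing, they pool imputed test sets by Rubin's rules \cite{rubin}. This last step is not covered by their proposition, and it needs a condition on the imputation. For example, take a randomized trial with one binary covariate $X$, in which treatment matters only when $X=0$. The regimes ``treat if $X=1$'' and ``never treat'' have equal values. If missing values of $X$ are drawn from its marginal distribution, the estimated difference has a nonzero limit, and the test rejects with probability tending to one.

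There are two established ways to proceed. The first relies on the imputation model. Shen et al.\ \cite{shen} study ITRs in this way. Robust variance estimators are available \cite{rw,yu}, but they do not remove the bias of a wrong model. The second models the missingness and reweights the complete records \cite{rrz,sun}. Recent versions accept arbitrary machine learning imputations and nonmonotone patterns \cite{chen,xu}, but they still use complete records to correct the imputations. Such records disappear quickly. Only about 9\% of the records in the missing data simulations of Lu et al.\ are complete. With 100 covariates, each missing independently 15\% of the time, fewer than one record in ten million is complete. Other recent work on treatment regimes addresses tests for the benefit of personalization \cite{li} and missing treatments \cite{sundberg}.

The results closest to ours come from lossy population recovery, where the probability of one given binary string is estimated from strings with randomly erased coordinates. Dvir et al.\ \cite{dvir} introduced this problem, for which inverting the erasure channel gives a bounded unbiased estimator when $q\le1/2$. Moitra and Saks \cite{moitra} obtained a polynomial rate for every $q<1$. Polyanskiy et al.\ \cite{psw} showed that the optimal rate is $m^{-\min\{1,(1-q)/q\}/2}$ up to logarithms; see also De et al.\ \cite{dos}. In our terms, these results evaluate a rule consisting of one conjunction. We borrow their use of linear programming duality and the three-lines theorem, and the exponential test function in the lower bound of \cite{psw}. Jana et al.\ \cite{jana} used Laguerre polynomials in a related lower bound. The generating function identity in our upper bound is familiar from trace reconstruction \cite{dostrace,np}. Applying population recovery to each leaf of a tree and adding the errors would cost a factor equal to the number of leaves. We show that neither the number of leaves nor the depth needs to enter.

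In this paper, we extend the t-test of Lu et al.\ to incomplete covariates and determine how far such an extension can go. The test has three features: 1) it needs no model for the covariates or the outcome, and the imputation may be wrong; 2) it needs no complete records, and the number of covariates enters its conditions only through a logarithm; and 3) it accounts for estimated propensity scores and missingness probabilities, even when the variance of the comparison tends to zero. We then find the minimax rate jointly in the sample size, the missingness probability and the rank of the regimes. To our knowledge, the bound in terms of rank and this joint rate are new.

Section 2 gives the method and the results. Section 3 applies them to common classes of regimes, and Section 4 discusses limitations. The proofs are in Appendix A.

\section{Methods}

We first describe the missingness and the imputation. Proposition \ref{p1} gives an unbiased score with a dimension-free bound, Proposition \ref{p2} gives the t-test, and Proposition \ref{p3} gives the optimal rate.

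A full record is $(S,X,A,Y)$. The covariates $S$, the treatment $A\in\{0,1\}$ and the outcome $Y$ are always observed. The coordinate $X_j$ of $X=(X_1,\dots,X_p)$ is observed when $R_j=1$. A coordinate may be discrete, continuous, or a block of variables that go missing together. The propensity score is $P(A=a\mid S,X)=\pi(a\mid Z)>0$, where $Z=Z(S,X)$ is a vector of features. For two regimes $d_1,d_2$, let
\[
V_k=E\Big[\frac{Y\,1\{A=d_k(S,X)\}}{\pi(A\mid Z)}\Big],\qquad \Delta=V_1-V_2.
\]
In the absence of unmeasured confounding, $V_k$ is the value of $d_k$.

Records are independent and identically distributed. A test set has $m$ records, and a separate set of $n$ records is used to fit the propensity and missingness models. Their empirical means are $\Pm$ and $\Pn$. The regimes and the imputation method may be learned in any way from further independent data. We condition on those data and treat the regimes and the imputation method as fixed. They may change with $m$, as may $p$ and the distribution.

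\subsection{Missing Covariates and Imputation}\label{s:imp}

\begin{assumption}\label{a1}
Given the full record, $R_1,\dots,R_p$ are independent, and $R_j=1$ with probability $\rho_j(S,A,Y)\ge1-q$. Here $q<1$ is fixed.
\end{assumption}

This is a missing at random mechanism. The one simulated by Lu et al.\ satisfies it with $q=0.15$. We write $\omega=q/(1-q)$.

An \emph{imputation scheme} for a regime $d$ assigns to each record and each set $T\subseteq\{1,\dots,p\}$ a decision $d^T$ and features $Z^T$. These must be computed without using $X_j$ for $j\in T$, and must equal $d(S,X)$ and $Z$ when $T=\emptyset$. Random seeds are included in $S$. Nothing is assumed about accuracy.

The scheme has \emph{order at most $r$} if, for each fixed full record, the map $T\mapsto(d^T,Z^T)$ can be evaluated by adaptively asking distinct questions ``is $j\in T$?'' in such a way that at most $r$ answers are ever negative. The number of positive answers is unrestricted. We use the same term for any function of $T$. Every scheme has order at most $p$.

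Trees admit schemes of much smaller order. Consider a binary decision tree in which each split involves one $X_j$, and choose a default child at each split. The \emph{rank} of the tree is the least $r$ for which the defaults can be chosen so that every path has at most $r$ non-default edges. This is equivalent to the definition of Ehrenfeucht and Haussler \cite{eh}; see \cite{cmp}. Define $d^T$ by taking the default child at every split on a coordinate in $T$, as is done for missing values in XGBoost \cite{xgb}.

This map has order at most $r$. To see this, follow the tree, and ask about $j$ only at the first split where the value of $X_j$ points to the non-default child. Each negative answer then uses a non-default edge. The argument allows repeated splits on a coordinate. If $Z$ involves $k$ coordinates of $X$, filling those in $T$ with fixed values defines $Z^T$ and adds at most $k$ to the order.

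\subsection{Propensity Score}

We use correctly specified models $\pi(a\mid z;\theta_0)$ and $\rho_j(S,A,Y;\theta_j)$. Let $\theta=(\theta_0,\dots,\theta_p)$, with true value $\theta^*$ and norm $\|\theta\|=\max_j|\theta_j|$. Fix constants $L\ge1$ and $s>2$, and put $\ell=\log(p+3)$.

\begin{assumption}\label{a2}
Each $\theta_j$ has dimension at most $L$. For $\|\theta-\theta^*\|\le1/L$, the functions $1/\rho_j$ and $1/\pi$ are twice continuously differentiable in $\theta$, and the first two derivatives of $1/\rho_j$ are bounded by $L$. On the same set, for both schemes and all $T$, the function $(1+|Y|)/\pi(A\mid Z^T;\theta_0)$ and its first two derivatives are bounded by a function $M$ of the full record with $EM^s\le L$.
\end{assumption}

\begin{assumption}\label{a3}
We have $m/n\le L$. The $n$ fitting records give estimates $\hat\theta_j$, and estimates $\hat\iota_j$ of influence functions $\iota_j$, where $E\iota_j=0$ and $E|\iota_j|^s\le L$. They satisfy $\max_j\Pn|\hat\iota_j|^2=O_P(1)$ and
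\[
\max_j\big\{|\hat\theta_j-\theta_j^*|^2+|\hat\theta_j-\theta_j^*-\Pn\iota_j|+\Pn|\hat\iota_j-\iota_j|^2\big\}=O_P(\ell/n).
\]
\end{assumption}

Write $\Sigma=E\iota\iota^\top$ and $\hat\Sigma=\Pn\hat\iota\hat\iota^\top$ for the stacked vectors. Appendix A checks the assumptions for logistic regressions.

\subsection{Value Function}

The multilinear extension of a function $f$ of $T$ is
\begin{equation}\label{ext}
\tilde f(\eta)=\sum_T f(T)\prod_{j\in T}\eta_j\prod_{j\notin T}(1-\eta_j).
\end{equation}
We evaluate it at $\eta_j=1-R_j/\rho_j$. Only sets $T$ that contain every missing coordinate then have nonzero weight, so the result can be computed from the observed record. It is a weighted average over imputations in which some observed covariates are also masked. The weights sum to one, but some are negative. The idea of degrading the data further and extrapolating back also underlies simulation-extrapolation \cite{simex}.

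The absolute weights in (\ref{ext}) can have a sum that is exponential in $p$. For a scheme of small order, almost all of this cancels. Put $b(a)=(1+a)/(1-a)$.

\begin{proposition}\label{p1}
Let $f$ be a real function of $T$ that is determined by the full record and has order at most $r$.
\begin{itemize}
\item[(i)] Under Assumption \ref{a1}, with $\eta_j=1-R_j/\rho_j$, we have $E\{\tilde f(\eta)\mid S,X,A,Y\}=f(\emptyset)$.
\item[(ii)] If each $\eta_j$ is either $1$ or a complex number of modulus at most $a<1$, then $|\tilde f(\eta)|\le b(a)^r\max_T|f(T)|$.
\end{itemize}
In particular, for $q<1/2$ the estimator in (i) is bounded by $B\max_T|f(T)|$, where
\[
B=b(\omega)^r=(1-2q)^{-r}.
\]
\end{proposition}

For regime $k$, let $D_k(\theta)$ be (\ref{ext}) with
\[
f(T)=\frac{1\{A=d_k^T\}}{\pi(A\mid Z^T;\theta_0)},\qquad \eta_j=1-\frac{R_j}{\rho_j(S,A,Y;\theta_j)}.
\]
With multiple imputation, $D_k$ is averaged over the imputations within each subject. This preserves unbiasedness and every bound used below. The value is estimated by the \emph{unnormalized} mean $\Pm\{YD_k(\hat\theta)\}$ or by the \emph{normalized} mean $\hat V_k=\Pm\{YD_k(\hat\theta)\}/\Pm D_k(\hat\theta)$.

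\subsection{Comparison Between Value Functions}

To treat both estimators together, define
\[
H(\theta,v)=v_1-v_2+(Y-v_1)D_1(\theta)-(Y-v_2)D_2(\theta).
\]
Take $\hat v=v^*=(0,0)$ in the unnormalized case, and $\hat v=(\hat V_1,\hat V_2)$, $v^*=(V_1,V_2)$ in the normalized case. In both cases the estimated difference is $\hat\Delta=\Pm H(\hat\theta,\hat v)$. Let $W=E\,\partial_\theta H(\theta^*,v^*)$ and $\hat W=\Pm\partial_\theta H(\hat\theta,\hat v)$, and put
\[
\sigma^2=\Var H(\theta^*,v^*)+\frac mnW^\top\Sigma W,\qquad
\hat\sigma^2=\Pm\{H(\hat\theta,\hat v)-\hat\Delta\}^2+\frac mn\hat W^\top\hat\Sigma\hat W.
\]

\begin{proposition}\label{p2}
Let Assumptions \ref{a1}--\ref{a3} hold with $q<1/2$, and let both schemes have order at most $r\ge1$. Suppose that $\sigma>0$ and
\begin{equation}\label{cond}
\frac{r^2B\,\ell}{\sigma\,m^{1/2-1/s}}\to0.
\end{equation}
In the normalized case, suppose that this holds with $B^2$ in place of $B$. Then $\sigma=O(B+r)$, $\hat\sigma/\sigma\to1$ in probability, and
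\[
\frac{\sqrt m(\hat\Delta-\Delta)}{\hat\sigma}\to N(0,1)\quad\text{in distribution.}
\]
\end{proposition}

Thus $t=\sqrt m\hat\Delta/\hat\sigma$ gives an asymptotically valid p-value for $\Delta=0$. Deleting the terms for $d_2$ gives the same result for a single value.

With nothing missing, we may take $p=q=0$ and $r=B=1$. The normalized statistic is then that of Lu et al., with a sandwich estimate of $\Sigma$, and $\sigma^2$ is the variance $T_0^2$ in their Proposition 2. They learn the regimes and the propensity score from the same records. We separate these because $W$ depends on the regimes, and an unstable learner could make it depend on $\hat\theta-\theta^*$.

By Proposition \ref{p1}(i) and Jensen's inequality, $\sigma^2$ is at least the variance of the complete-data score. If that variance is bounded below and $r$ is bounded, the test has the root-$m$ rate whenever $\log p=o(m^{1/2-1/s})$. Condition (\ref{cond}) also permits $r\to\infty$, and it permits $\sigma\to0$, as may happen for nearly identical regimes.

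\subsection{Optimal Rate for the Comparison}

We now allow any $q\in(0,1)$ and any $r\ge1$. To isolate the effect of the missing covariates, we take $\pi$ and the $\rho_j$ to be known. Define
\begin{equation}\label{rate}
\lambda=\frac{\log m}{2\omega},\qquad
\mathcal R=\min_{0\le a\le\omega,\ a<1}b(a)^re^{-\lambda a}.
\end{equation}

\begin{proposition}\label{p3}
The following hold for all $r\ge1$ and all $m$ larger than a constant depending only on $q$.
\begin{itemize}
\item[(i)] For any $p$ and any two schemes of order at most $r$, there is an estimator $\check\Delta$ based on $m$ records such that
\[
\{E(\check\Delta-\Delta)^2\}^{1/2}\le14L\lambda^2\mathcal R
\]
for every distribution that satisfies Assumption \ref{a1} and $\max_T|Y|/\pi(A\mid Z^T)\le L$.
\item[(ii)] Let $p\ge m^5$ and $0<\tau\le1$. There are two regimes of rank at most $r$, and two distributions with binary covariates, $Y\in\{-1,1\}$, $\pi=1/2$ and $\rho_j=1-q$, with the following properties. Under the first, $\Delta=0$. Under the second,
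\[
|\Delta|\ge\frac{\tau\mathcal R}{900\lambda^2}.
\]
The laws of $m$ observed records are within $\tau+C_qm^{-1/4}$ in total variation. If $r\le(1-\omega^2)\lambda/2$, then also $|\Delta|\ge\tau(1-\omega^2)^2\mathcal R/(480r^2)$ under the second distribution.
\end{itemize}
\end{proposition}

By (i) and Chebyshev's inequality, a level $\alpha$ test can detect every difference much larger than $\mathcal R\log^2m$. By (ii), every level $\alpha$ test has power at most $\alpha+\tau+o(1)$ against some difference of size at least a constant times $\tau\mathcal R/\log^2m$. The minimum in (\ref{rate}) has three phases.
\begin{itemize}
\item If $r\le(1-\omega^2)\lambda/2$, which requires $q<1/2$, the minimizer is $a=\omega$, and $\mathcal R=(1-2q)^{-r}m^{-1/2}$. The standard error bound in Proposition \ref{p2} is then optimal up to a factor of order $r^2$.
\item If $(1-\omega^2)\lambda/2<r<\lambda/2$, the minimizer is $a=(1-2r/\lambda)^{1/2}$. For fixed $r$ and $q>1/2$, the rate is $m^{-(1-q)/(2q)}$ up to logarithms, so the root-$m$ rate is impossible. For a single conjunction, this is the exponent of \cite{psw}.
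\item If $r\ge\lambda/2$, then $\mathcal R=1$.
\end{itemize}
In particular, if $r/\log m\to c$, a rate that is a negative power of $m$ is attainable if and only if $c<(1-q)/(4q)$.

\section{Application}

\subsection{Decision Lists}

A decision list checks clauses in order and acts on the first that applies. Lists are used as interpretable regimes \cite{zhang}. With one covariate per clause, a list of any length has rank at most one, since the default can always be to continue.

In a randomized trial with $\rho_j=1-q$, the correction has a closed form. For each observed covariate, find the first clause that it triggers, if any. Suppose that there are $J$ such clauses. Give weight $(1+\omega)(-\omega)^{i-1}$ to the action of the $i$th of them in list order, and weight $(-\omega)^J$ to the final action of the list. At $q=0.15$, the absolute weights sum to at most $1/0.7<1.43$, however long the list is. In comparison, the weight of a complete record on 100 covariates exceeds $10^7$.

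\subsection{Trees, Risk Scores and General Regimes}

A tree-based regime \cite{laber} with $J$ leaves has rank at most $\log_2J$: take the child with more leaves as the default. A risk score assigns positive integer points to individual risk factors and treats when the total reaches $r$. It has rank at most $r$, regardless of the number of factors.

The lower bound in Proposition \ref{p3} uses a threshold on such a score, which is a linear rule. Hence no method can compare arbitrary linear regimes in high dimension at a polynomial rate without further assumptions. When $p$ is bounded, as in Lu et al., every scheme has bounded order. Proposition \ref{p2} then places no restriction on the form of the regimes, which may come from Q-learning or D-learning, or on the accuracy of the imputation.

\section{Discussion}

Under conditionally independent missingness, two regimes can be compared without complete records and without a correct imputation model. The worst-case difficulty is governed by the rank of the regimes and the odds of missingness, through (\ref{rate}).

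The results have several limitations. Conditional independence of the missingness indicators is essential to the correction, and the propensity and missingness models must be correct. Outside the range of Proposition \ref{p2}, we attain the optimal rate only with known probabilities and a conservative test. The bounds in Proposition \ref{p3} differ by logarithmic factors. They concern the worst case, so a particular regime or distribution may allow more precision. We have not studied finite-sample performance by simulation.

\appendix
\section{Proofs}

\noindent\textbf{Proof of Proposition \ref{p1}}
\begin{proof}
Given the full record, the $\eta_j$ in (i) are independent with mean zero. By multilinearity, the conditional mean of $\tilde f(\eta)$ is $\tilde f(0)=f(\emptyset)$.

For (ii), scale so that $|f|\le1$, and use induction on the depth of the tree of questions. The claim is clear if no question is asked. If the first question concerns $j$, then $r\ge1$ and
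\[
\tilde f=\eta_j\tilde f_{\rm yes}+(1-\eta_j)\tilde f_{\rm no},
\]
where $f_{\rm yes}$ has order at most $r$ and $f_{\rm no}$ has order at most $r-1$. If $\eta_j=1$, the induction hypothesis gives the claim directly. Otherwise it gives
\[
|\tilde f|\le a\,b(a)^r+(1+a)\,b(a)^{r-1}=b(a)^r.
\]
Finally, $1-R_j/\rho_j$ is either $1$ or lies in $[-\omega,0]$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{p2}}
\begin{proof}
Constants depend only on $L,q,s$. Write $H(\theta)=H(\theta,v^*)$ and $\epsilon=\sqrt{\ell/m}$, and let $\|x\|_*=\sum_j|x_j|$ be the norm dual to $\|\cdot\|$. Note that $M\ge1$, $|v^*|\le C$ and $\|\hat\theta-\theta^*\|=O_P(\epsilon)$. In Steps 1--3 we use $v^*$ in place of $\hat v$.

\emph{Step 1: derivative bounds.} Let $a_0\in\{0,\omega\}$ and $\delta=(1-\omega)/(2r)$. Since $(\log b)'\le4/(1-\omega)$ on $[0,\omega+\delta]$, we have $b(a_0+\delta)^r\le e^2b(a_0)^r$. Hold any subset of the $\eta_j$ at $1$, and let the others have modulus at most $a_0+\delta/2$. Proposition \ref{p1}(ii) and Cauchy's inequalities show that the derivatives of $\tilde f$ of order $i=0,1,2$ in the free coordinates, in directions of sup norm at most one, are bounded by $Cr^ib(a_0)^r\max|f|$.

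The $\theta_0$-derivatives of the functions $f$ that define $D_k$ also have order at most $r$. Take $a_0=\omega$, and apply the chain rule and Assumption \ref{a2}. For a small constant $c$, on $\mathcal N=\{\|\theta-\theta^*\|\le c/r\}$ we obtain
\begin{equation}\label{der}
|H|\le CMB,\qquad\|\partial_\theta H\|_*\le CrMB,\qquad
|x^\top(\partial_\theta^2H)y|\le Cr^2MB\|x\|\|y\|.
\end{equation}
The same bounds hold for $D_k$ and $(Y-V_k)D_k$.

Taking the expectation given the full record replaces $\eta_j$ by $1-\rho_j(\theta_j^*)/\rho_j(\theta_j)$, whose modulus is at most $L\|\theta-\theta^*\|$. We may then take $a_0=0$. Hence $EH(\theta)$ satisfies (\ref{der}) with $MB$ replaced by $1$. Also $EH(\theta^*)=\Delta$ by Proposition \ref{p1}(i). With $W(\theta)=E\partial_\theta H(\theta)$, it follows that on $\mathcal N$
\begin{equation}\label{mean}
\begin{gathered}
\|W\|_*\le Cr,\qquad \|W(\theta)-W\|_*\le Cr^2\|\theta-\theta^*\|,\\
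|EH(\theta)-\Delta-W^\top(\theta-\theta^*)|\le Cr^2\|\theta-\theta^*\|^2.
\end{gathered}
\end{equation}
Minkowski's inequality gives $(E|W^\top\iota|^s)^{1/s}\le Cr$, so $\sigma\le C(B+r)$. Condition (\ref{cond}) now implies $r\epsilon\to0$. Thus $\hat\theta\in\mathcal N$ with probability tending to one.

\emph{Step 2: normal limit.} Condition on the fitting records. By (\ref{der}) and Chebyshev's inequality, the centered test mean of $H(\hat\theta)-H(\theta^*)$ is $O_P(rB\epsilon/\sqrt m)$. Together with (\ref{mean}) and Assumption \ref{a3}, this gives
\[
\sqrt m(\hat\Delta-\Delta)=\sqrt m\,\Pm\{H(\theta^*)-\Delta\}+\sqrt m\,\Pn W^\top\iota
+O_P\big(rB\epsilon+r^2\ell/\sqrt m\big).
\]
The remainder is $o_P(\sigma)$. After division by $\sigma$, the two leading terms form a sum of $m+n$ independent centered variables $\xi_i$ with total variance one. Since $m/n\le L$,
\[
\sum_iE|\xi_i|^s\le Cm\Big(\frac{B}{\sigma\sqrt m}\Big)^s+Cn\Big(\frac{r\sqrt m}{\sigma n}\Big)^s
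\le Cm\Big(\frac{rB}{\sigma\sqrt m}\Big)^s\to0.
\]
This Lyapunov condition gives $\sum_i\xi_i\to N(0,1)$. By the weak law for triangular arrays, it also gives $\sum_i\xi_i^2\to1$ in probability.

\emph{Step 3: variance estimate.} We have
\[
\sigma^2\sum_i\xi_i^2=\Pm\{H(\theta^*)-\Delta\}^2+\frac mn\Pn(W^\top\iota)^2.
\]
We compare the square root of each term with its counterpart in $\hat\sigma^2$. For the first term, (\ref{der}) bounds the difference by $O_P(rB\epsilon)+|\hat\Delta-\Delta|=o_P(\sigma)$.

For the second, put $|x|_{\hat\Sigma}=(x^\top\hat\Sigma x)^{1/2}$. Given the fitting records, this is a fixed Euclidean seminorm, and
\[
|x|_{\hat\Sigma}\le\|x\|_*\max_j(\Pn|\hat\iota_j|^2)^{1/2}.
\]
The conditional variance formula for a sample mean and (\ref{der}) therefore give $|\hat W-W(\hat\theta)|_{\hat\Sigma}=O_P(rB/\sqrt m)$. By (\ref{mean}) and Assumption \ref{a3},
\[
|W(\hat\theta)-W|_{\hat\Sigma}=O_P(r^2\epsilon),\qquad
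[\Pn\{W^\top(\hat\iota-\iota)\}^2]^{1/2}=O_P(r\epsilon).
\]
All three errors are $o_P(\sigma)$, so $\hat\sigma/\sigma\to1$. This proves the unnormalized case.

\emph{Step 4: normalization.} The stronger form of (\ref{cond}) implies $rB\epsilon\to0$. By Proposition \ref{p1}(i) and (\ref{der}), both $\Pm D_k(\hat\theta)-1$ and $\Pm\{(Y-V_k)D_k(\hat\theta)\}$ are $O_P(rB\epsilon)$. Hence $\hat V_k-V_k=O_P(rB\epsilon)$. Replacing $v^*$ by $\hat v$ adds
\[
(\hat V_1-V_1)(1-D_1)-(\hat V_2-V_2)(1-D_2)
\]
to $H$. This changes $\sqrt m\hat\Delta$ by $O_P(\sqrt m\,r^2B^2\epsilon^2)$. By (\ref{der}), it changes $\hat\sigma$ by $O_P(r^2B^2\epsilon)$. Both changes are $o_P(\sigma)$.
\end{proof}

In the next two proofs, $\rho=1-q$, and $m$ is large enough that $2\le\lambda\le m$. Note that $e^{-\lambda\omega}=m^{-1/2}$. The map $w(z)=(1+z)/(1-z)$ takes the unit disk onto the right half-plane and satisfies
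\begin{equation}\label{mob}
1-|z|^2=\frac{4\re w(z)}{|w(z)+1|^2},\qquad w(q+\rho z)=\omega+\frac{w(z)}\rho.
\end{equation}

\noindent\textbf{Proof of Proposition \ref{p3}(i)}
\begin{proof}
It suffices to estimate each value with root mean squared error at most $7L\lambda^2\mathcal R$. Let $f(T)=Y1\{A=d^T\}/\pi(A\mid Z^T)$. Mask each observed coordinate independently with probability $1-\rho/\rho_j$. Given the full record, the resulting missing set $T_0$ contains each $j$ independently with probability $q$.

\emph{Step 1: reduction to a sequence.} Fix the full record and $u\in[0,1)$. Answer the questions for $f$ from an infinite sequence of independent answers, each positive with probability $u$. The mean output is $\tilde f(u,\dots,u)$. Let $N$ be the position of the $r$th negative answer. The questioning has stopped by time $N$, and the law of the first $N$ answers given $N$ does not depend on $u$. Therefore
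\begin{equation}\label{nb}
\tilde f(u,\dots,u)=\sum_{N\ge r}c_N\binom{N-1}{r-1}(1-u)^ru^{N-r},\qquad |c_N|\le L,\quad c_r=f(\emptyset).
\end{equation}
The coefficients in this expansion are unique.

The observable function $T\mapsto f(T\cup T_0)$ also has order at most $r$. Let $\hat c_N$ be its coefficients in (\ref{nb}), so $|\hat c_N|\le L$. Its multilinear extension at $(u,\dots,u)$ has mean $\tilde f(q+\rho u,\dots,q+\rho u)$ over $T_0$. Trials with success probability $\rho(1-u)$ are obtained by thinning trials with success probability $\rho$. Composing the two negative binomial laws and comparing coefficients in (\ref{nb}) gives
\[
E(\hat c_N\mid S,X,A,Y)=(Qc)_N:=\sum_{i\ge N}\binom{i-1}{N-1}\rho^Nq^{i-N}c_i,\qquad N\ge r.
\]

For a finitely supported row vector $\beta=(\beta_N)_{N\ge r}$, use the estimator $\Pm\sum_N\beta_N\hat c_N$. Let $e_N$ denote the $N$th unit vector. The bias is at most $L\|e_r-\beta Q\|_1$, and the standard deviation is at most $Lm^{-1/2}\|\beta\|_1$. Define a seminorm on $\ell^1(\{r,r+1,\dots\})$ by
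\[
\Phi(x)=\inf_\beta\big\{\|x-\beta Q\|_1+m^{-1/2}\|\beta\|_1\big\}.
\]
It remains to show that $\Phi(e_r)\le6\lambda^2\mathcal R$. A near-minimizing $\beta$, which depends only on $m,r,q$, then gives the estimator.

We have $\Phi(x)\le\|x\|_1$ and $\Phi(e_NQ)\le m^{-1/2}$. By the Hahn--Banach theorem, there is a real sequence $(h_N)_{N\ge r}$ with
\begin{equation}\label{dual}
h_r=\Phi(e_r),\qquad|h_N|\le1,\qquad|(Qh)_N|\le m^{-1/2}\quad(N\ge r).
\end{equation}

\emph{Step 2: a coefficient bound.} Define $Q$ by the same formula for all $N\ge1$. Suppose that a sequence $g$ satisfies $|g_N|\le1$ and $|(Qg)_N|\le m^{-1/2}$ for all $N\ge1$. We claim that
\begin{equation}\label{coef}
|g_N|\le6\lambda^2\mathcal R\qquad(1\le N\le r).
\end{equation}
Put $G(z)=\sum_Ng_Nz^{N-1}$. The binomial theorem gives $\rho G(q+\rho z)=\sum_N(Qg)_Nz^{N-1}$. Hence on the unit disk
\[
|G(z)|\le\frac2{1-|z|^2},\qquad \rho|G(q+\rho z)|\le\frac{2m^{-1/2}}{1-|z|^2}.
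\]
Define $F$ on the right half-plane by $F(w(z))=G(z)/(w(z)+1)^2$. By (\ref{mob}),
\[
|F(w)|\le\frac1{2\re w}\quad(\re w>0),\qquad
|F(w)|\le\frac{e^{-\lambda\omega}}{2(\re w-\omega)}\quad(\re w>\omega).
\]
Apply the three-lines theorem on the strip $1/\lambda\le\re w\le\omega+1/\lambda$, and use the second bound to its right. For $1/\lambda\le a\le\omega$, this gives $|F(w)|\le(e\lambda/2)e^{-\lambda a}$ whenever $\re w\ge a$.

Suppose also that $a<1$. On the circle $|z|=1/b(a)$ we have $\re w(z)\ge a$, and the mean of $|w(z)+1|^2$ is $4/(1-|z|^2)=(1+a)^2/a\le4\lambda$. Cauchy's formula gives
\[
|g_N|\le2e\lambda^2b(a)^re^{-\lambda a}\qquad(N\le r).
\]
If $a<1/\lambda$, the right side exceeds one, so the inequality still holds. Minimizing over $a$ proves (\ref{coef}).

\emph{Step 3: the indices below $r$.} The sequence in (\ref{dual}) is constrained only for $N\ge r$. The matrix $Q$ is upper triangular with nonzero diagonal. We can therefore choose $h_{r-1},\dots,h_1$ in turn so that $(Qh)_N=0$ for $N<r$, without changing $(Qh)_N$ for $N\ge r$.

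Let $\Lambda=\max\{1,|h_1|,\dots,|h_{r-1}|\}$. Applying (\ref{coef}) to $h/\Lambda$ gives $|h_N|\le6\lambda^2\mathcal R\Lambda$ for $N\le r$. If $6\lambda^2\mathcal R<1$, this forces $\Lambda=1$, and so $h_r\le6\lambda^2\mathcal R$. Otherwise the same conclusion follows from $h_r\le1$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{p3}(ii)}
\begin{proof}
First suppose that $r\le\lambda/2$. The minimizer in (\ref{rate}) is $a=\min\{\omega,(1-2r/\lambda)^{1/2}\}$. Put $\kappa=2r/(1-a^2)$. Then $2\le\kappa\le\lambda$, and either $a=\omega$ or $\kappa=\lambda$. Hence
\begin{equation}\label{kap}
\kappa a+(\lambda-\kappa)\omega=\lambda a.
\end{equation}

\emph{Step 1: the two distributions.} Let
\[
G_\kappa(z)=(1-z)^2e^{-\kappa w(z)}=\sum_{i\ge0}g_iz^i.
\]
On the unit disk, $|G_\kappa|\le4$ and $|G_\kappa'|\le4+2\kappa$. Parseval's identity for $(zG_\kappa)'$, followed by the Cauchy--Schwarz inequality, gives
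\begin{equation}\label{pars}
\sum_i(i+1)^2g_i^2\le36\kappa^2,\qquad\sum_i|g_i|\le8\kappa.
\end{equation}
Define
\[
\mu_i=\frac{|g_i|}{16\kappa}+\frac{c_0}{(i+1)(i+2)},\qquad
\nu_i=\tau e^{-(\lambda-\kappa)\omega}\frac{g_i}{16\kappa},
\]
where $c_0\in[1/2,1]$ makes $\mu$ a probability distribution. Then $|\nu_i|\le\mu_i$. Also $\sum_{i\ge t}\mu_i\le2t^{-1/2}$ for $t\ge1$, by (\ref{pars}).

Draw $(N,\Gamma)\in\{0,1,\dots\}\times\{-1,1\}$ with $P(N=i,\Gamma=\gamma)$ equal to $\mu_i/2$ under the first distribution and to $(\mu_i+\gamma\nu_i)/2$ under the second. Let $X$ be uniform among binary vectors with $\min(N,p)$ ones. Let $A$ be an independent fair coin, and put $Y=(2A-1)\Gamma$. Take
\[
d_1(X)=1\Big\{\sum_jX_j<r\Big\},\qquad d_2=0.
\]
Reading the coordinates in order until the $r$th one is found, with default answer zero, shows that $d_1$ has rank at most $r$. We have $\Delta=2E[\Gamma1\{N<r\}]$. This is zero under the first distribution and $2\sum_{i<r}\nu_i$ under the second.

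\emph{Step 2: their distance.} Let $N'$ be binomial with parameters $N$ and $\rho$, and let $\mu',\nu'$ be the images of $\mu,\nu$ under this thinning. Thinning substitutes $q+\rho z$ for $z$ in a generating function. By (\ref{mob}),
\[
G_\kappa(q+\rho z)=\rho^2e^{-\kappa\omega}G_{\kappa/\rho}(z).
\]
Thus (\ref{pars}), applied with $\kappa/\rho$, gives $\sum_i(i+1)^2(\nu_i')^2\le(36/256)\rho^2\tau^2/m$.

Next, $1/\{(i+1)(i+2)\}=\int_0^1(1-t)t^i\,dt$. Thinning takes the geometric law with parameter $t$ to the one with parameter $t'=\rho t/(1-qt)$, and $dt/dt'=(1-qt)^2/\rho\ge\rho$. Hence $\mu_i'\ge\rho/\{4(i+1)^2\}$. The chi-squared divergence between the two laws of $(N',\Gamma)$ is therefore
\[
\sum_i(\nu_i')^2/\mu_i'\le\tau^2/m.
\]
For $m$ independent copies, the total variation distance is at most $\frac12(e^{\tau^2}-1)^{1/2}\le\tau$.

We must also account for the positions of the missing entries. When $N\le p/2$, take $N'$ to be the number of observed ones. Given $(N,N',\Gamma)$, the number of missing entries is distributed as $N-N'+\mathrm{Bin}(p-N,q)$. Given this number too, all arrangements of ones, zeros and missing entries are equally likely.

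Replace the number of missing entries by a $\mathrm{Bin}(p-N',q)$ variable, which is an independent sum $\mathrm{Bin}(N-N',q)+\mathrm{Bin}(p-N,q)$. Shifting a binomial law by one changes it in total variation by its largest point mass. The replacement thus costs at most $C_qN/\sqrt p$. After it, the observed record is generated from $(N',\Gamma)$ by the same randomization under both distributions, defined arbitrarily when $N'>p/2$. Including the event $N>p/2$, the total cost over all records and both distributions is at most
\[
2m\,E\min\{1,C_qN/\sqrt p\}\le C_q'mp^{-1/4}\le C_q'm^{-1/4},
\]
by the tail bound for $\mu$. This proves the total variation claim.

\emph{Step 3: their separation.} Put $x=2\kappa\ge4r$, and let $\mathcal L_i$ be the $i$th Laguerre polynomial evaluated at $x$, with $\mathcal L_i=0$ for $i<0$. The generating function and recurrence are
\[
\sum_i\mathcal L_iz^i=\frac{e^{-xz/(1-z)}}{1-z},\qquad
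(i+1)\mathcal L_{i+1}=(2i+1-x)\mathcal L_i-i\mathcal L_{i-1}.
\]
Taking the coefficient of $z^{r-1}$ in $G_\kappa(z)/(1-z)$ gives
\begin{equation}\label{lag}
\sum_{i<r}g_i=e^{-\kappa}(\mathcal L_{r-1}-2\mathcal L_{r-2}+\mathcal L_{r-3}).
\end{equation}

For $1\le t\le r$, let $y(t)\ge1$ solve $t(y+2+1/y)=x$. This function is decreasing, and $y(r)=b(a)$. We show by induction that $u_i=-\mathcal L_i/\mathcal L_{i-1}$ satisfies $u_i\ge y(i)$ for $1\le i\le r$. First, $u_1=x-1\ge y(1)$. If $i<r$ and $u_i\ge y(i)$, then
\[
(i+1)u_{i+1}=x-2i-1-\frac i{u_i}\ge x-2(i+1)-\frac{i+1}{y(i+1)}=(i+1)\,y(i+1).
\]
In particular, $\mathcal L_0,\dots,\mathcal L_r$ alternate in sign, so there is no cancellation in (\ref{lag}).

Let $\Psi(t)=t\log y(t)+x/\{1+y(t)\}$. The equation for $y$ gives $\Psi'(t)=\log y(t)$. Moreover $\Psi(r)=r\log b(a)+\kappa(1-a)$ and $\Psi(1)\le\log x+2$. Since $y$ is decreasing,
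\[
\log|\mathcal L_{r-1}|\ge\sum_{i=1}^{r-1}\log y(i)\ge\Psi(r)-\Psi(1).
\]
Thus $|\sum_{i<r}g_i|\ge b(a)^re^{-\kappa a}/(2e^2\kappa)$. By (\ref{kap}), under the second distribution
\[
|\Delta|\ge\frac{\tau\,b(a)^re^{-\lambda a}}{16e^2\kappa^2}\ge\frac{\tau\mathcal R}{120\kappa^2}.
\]
Both stated bounds follow, since $\kappa\le\lambda$, and since $\kappa=2r/(1-\omega^2)$ when $r\le(1-\omega^2)\lambda/2$.

Finally, if $r>\lambda/2$, then $\mathcal R=1$. Use the construction with $r'=\lfloor\lambda/2\rfloor$. Because $\log b(a)\ge2a$, the rate (\ref{rate}) for $r'$ is at least $e^{-2}$. The claim follows from $120e^2<900$.
\end{proof}

\noindent\textbf{Verification of the Assumptions for Logistic Regression}
\begin{proof}
Suppose that $Y$ is bounded, $m/n$ is bounded and $\ell=o(n)$. Let each $\rho_j$ follow a logistic model in bounded functions of $S$. Let $\pi$ follow a logistic model in bounded features $Z$ that involve a bounded number of coordinates of $X$, with bounded imputations $Z^T$. Fit each model by maximum likelihood, using for $\pi$ the records in which these coordinates are observed. The missingness is independent of $A$ given the covariates, so every score has mean zero. Suppose that the dimensions, true parameters and inverse information matrices of the models are uniformly bounded.

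Assumption \ref{a2} follows by differentiation. By Hoeffding's inequality and a union bound, the mean scores at $\theta^*$ and the errors of the empirical information matrices at $\theta^*$ are $O_P(\sqrt{\ell/n})$, uniformly over the $p+1$ models. The mean log-likelihoods are concave with uniformly bounded third derivatives, so $\|\hat\theta-\theta^*\|=O_P(\sqrt{\ell/n})$.

Let $\iota_j$ be the inverse information matrix times the score. A Taylor expansion of the score equations gives $\max_j|\hat\theta_j-\theta_j^*-\Pn\iota_j|=O_P(\ell/n)$. The $\iota_j$ are bounded, and their plug-in estimates differ from them by $O_P(\sqrt{\ell/n})$, uniformly in $j$ and in the record. This gives Assumption \ref{a3}.
\end{proof}

\end{document}
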